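\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ball}{\mathbf{B}}
\newcommand{\eps}{\varepsilon}

\title{The optimal constant in the $L^1$-Convergence of the Empirical Minimum for sigmoid networks of arbitrary depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For least squares regression by a sigmoid network with quadratic regularization $\lambda$, inputs in the unit ball and labels in $[-1,1]$, we study the $L^1$-distance between the empirical minimum on $n$ samples and the true minimum. We show that for small $\lambda$, its supremum over all depths, widths, input dimensions and data is $\min(1,e^{1/(32e\lambda)}n^{-1/2})$, up to fixed powers of $\lambda$. If $\lambda\log n\to\tau$, this supremum tends to $\frac12(1-16e\tau)_+$. We then fix the law of the data and minimize over the architecture as well. For inputs with a bounded density, the constant $16e$ becomes $64e$ in dimension one, and we obtain bounds with constants $32e$ and $64e$ in every other fixed dimension.
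\end{abstract}

\noindent\textbf{\textit{Keywords--}} Empirical minimizer, Lower bounds, Neural networks, Weight decay

\section{Introduction}

To minimize an expectation $V(x)=\E[v(x,Z)]$, one often minimizes instead its average $V_n$ over $n$ independent copies of $Z$. For $Z$ with values in $\R^q$, Bras \cite{bras} bounds the $L^1$-distance between the two minima by $Ca_nn^{-1/\max(q,2)}$, where $a_n=n^{o(1)}$. One of his two applications is regression by a fully connected sigmoid network with the penalty $\frac\lambda2|x|^2$. The constant $C$ then depends on the architecture, on the data and on $\lambda$.

We determine how far the bound can be improved in this application. For a fixed network the loss is smooth in $x$, and the rate $n^{-1/2}$ is classical \cite{shapiro}. The question therefore lies in the constant, since networks are large and $\lambda$ is small. For normalized data, we prove that the dependence on the architecture and on $q$ can be removed entirely, and that the best constant is then $\exp(1/(32e\lambda))$ up to powers of $\lambda$. Convergence uniformly over architectures breaks down at $\lambda\sim1/(16e\log n)$.

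Bounds that depend on the size of the weights go back to \cite{bartlett}. For positively homogeneous activations, \cite{nts} and \cite{grs} bound the Rademacher complexity by the product of the Frobenius norms of the layers, and \cite{grs} loses only the square root of the depth. For Lipschitz activations, \cite{magen} gives a bound that is size-independent at constant depth; see also \cite{frobop}. The recent work \cite{nn} treats many non-homogeneous activations through iterated convex hulls. It also shows that for univariate ReLU networks, depth enlarges these hulls by a factor of at most two. Our Lemmas \ref{lem:hull}, \ref{lem:rad} and \ref{lem:dc} are variants of ideas from \cite{grs,nn}. The relevant depths here are of order $1/\lambda$, so they have to be proved without losing a constant in each layer.

These works do not give our results, which need three further steps. First, a large Rademacher complexity does not imply that the penalized minimum is badly estimated. We build data for which every minimizer of $V$ has to break many symmetries, and the sample then selects among the resulting ties. Second, the outputs of the network can be exponentially large in $1/\lambda$, and the usual contraction argument for the loss would square the constant. The method of \cite{sst} avoids this at the price of powers of $\log n$, which we remove. Third, in fixed dimension we use that the penalty controls the expansion of volumes by the network, in addition to its Lipschitz constant. This adapts covering arguments from dynamical systems \cite{do,yomdin}. For homogeneous networks, the penalty was related to the singular values of the Jacobian in \cite{jacot}.

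Section \ref{sec:main} contains the statements and Section \ref{sec:ex} the examples that give the lower bounds. The proofs are completed in Sections \ref{sec:proof1} and \ref{sec:proof2}.

\bigskip
\textsc{Notations}

We write $|\cdot|$ for the Euclidean norm, which for matrices is the Frobenius norm, $|\cdot|_\infty$ for the maximum norm and $\Ball(p,r)$ for a closed Euclidean ball. The $\eps_i$ are independent uniform signs. The letters $c$ and $C$ stand for positive constants, universal unless stated otherwise, whose values may vary. We set $\gamma:=1/(32e)$. Since $\log y\le y/e$,
\begin{equation}\label{eq:gamma}
\Big(\frac{a}{16r}\Big)^{r/2}\le e^{\gamma a},\qquad a\ge0,\ r>0.
\end{equation}

\section{Main results}\label{sec:main}

We use the model of \cite[Section 3.2]{bras} with a scalar output. Let $\varphi(t)=(1+e^{-t})^{-1}$ act coordinatewise. An \emph{architecture} consists of a depth $K\ge1$ and widths $d_0=m,d_1,\dots,d_K=1$. A \emph{network} is a list $x=(x_1,\dots,x_K)$ of matrices $x_k\in\R^{d_k\times d_{k-1}}$. Its output is
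$$\psi(x,u)=x_K\,\varphi(x_{K-1}\cdots\varphi(x_1u)),$$
and we call $|x|^2=\sum_k|x_k|^2$ its \emph{cost}. Throughout, $Z=(U,Y)$ has a law $\mu$ on $\Ball(0,1)\times[-1,1]\subset\R^m\times\R$, so that $q=m+1$. For $\lambda\in(0,1]$ and independent copies $(U_i,Y_i)$ of $Z$, let
$$V(x)=\frac12\E(\psi(x,U)-Y)^2+\frac\lambda2|x|^2,\qquad
V_n(x)=\frac1{2n}\sum_{i=1}^n(\psi(x,U_i)-Y_i)^2+\frac\lambda2|x|^2 .$$
For a given architecture, both functions are continuous and coercive. We denote their minima by $V^\star$ and $V_n^\star$, and any measurable minimizer of $V_n$ by $X_n^\star$. Taking $x=0$ shows that $V^\star,V_n^\star\le1/2$. We define
$$\Delta_n(\lambda):=\sup\E|V_n^\star-V^\star|,$$
where the supremum runs over all $m$, all architectures and all laws $\mu$ as above.

\begin{theorem}\label{thm:main}
There are universal constants $c,C,\lambda_0>0$ such that:
\begin{enumerate}[label=(\alph*)]
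\item For all $\lambda\le\lambda_0$ and $n\ge1$,
$$c\lambda^{6}\min\Big(1,\frac{e^{1/(32e\lambda)}}{\sqrt n}\Big)\le\Delta_n(\lambda)\le C\lambda^{-5}\min\Big(1,\frac{e^{1/(32e\lambda)}}{\sqrt n}\Big).$$
\item For all $\lambda\le1$ and $n\ge3$,
$$\Big|\Delta_n(\lambda)-\frac12(1-16e\lambda\log n)_+\Big|\le C\,\frac{\log\log n}{\log n}.$$
\item For each $n$ there are a law $\mu$ and an architecture for which $x^\star=0$ is the only minimizer of $V$, the matrix $\nabla^2V(x^\star)$ is positive definite, and the following holds. If $\lambda=\lambda_n$ and $\lambda_n\log n\to\tau\in(0,\infty)$, then
$$\E|X_n^\star-x^\star|^2\to0\quad\text{if }\tau>\frac1{16e},\qquad
\E|X_n^\star-x^\star|^2\sim16e\log n\quad\text{if }\tau<\frac1{16e}.$$
\end{enumerate}
\end{theorem}

\begin{remark}
If $\lambda_n\log n\to\tau>1/(16e)$, part (a) gives $\Delta_n(\lambda_n)=n^{-1/2+1/(32e\tau)+o(1)}$. The lower bounds use finite data sets, as in \cite{bras}, whose dimension is allowed to grow with $n$ and $1/\lambda$. In (a), one data set and one architecture, depending only on $\lambda$, serve for all large $n$.
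\end{remark}

We next fix the dimension and the law. Let $W^\star$ and $W_n^\star$ be the infima of $V$ and $V_n$ over the networks of all architectures with input dimension $m$. Let $\sigma^2:=\E[\operatorname{Var}(Y\mid U)]\le1$.

\begin{theorem}\label{thm:fixed}
Fix $m$ and $\mu$, and assume that $\lambda_n\log n\to\tau\in(0,\infty)$. Set $\kappa_1=64e$ and $\kappa_m=32e$ for $m\ge2$. Then:
\begin{enumerate}[label=(\alph*)]
\item We have $\limsup_n\E|W_n^\star-W^\star|\le\frac12(\sigma^2-\kappa_m\tau)_+$.
\item If some coordinate of $U$ has a bounded density, then $\liminf_n\E|W_n^\star-W^\star|\ge\frac12(\sigma^2-64e\tau)_+$.
\end{enumerate}
In particular, if $m=1$ and $U$ has a bounded density, the error tends to $\frac12(\sigma^2-64e\tau)_+$.
\end{theorem}

\begin{remark}
Theorem \ref{thm:main}(b) also holds for $W_n^\star-W^\star$, with the same proof. Its constant $16e$ is therefore not approached by fixed laws, however large their dimension. This contrasts with shallow ReLU networks of bounded norm, whose entropy exponent $2m/(m+3)$ tends to the dimension-free value $2$ \cite{sx}. We do not determine the exact constant for fixed $m\ge2$.
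\end{remark}

\section{Examples}\label{sec:ex}

\subsection{The cost of amplification}

Let $\Lambda(x):=4\prod_{k=1}^K(|x_k|/4)$. Using $\varphi'\le1/4$, the arithmetic-geometric mean inequality and \eqref{eq:gamma}, we have for $x_1\neq0$
\begin{equation}\label{eq:lip}
|\psi(x,u)-\psi(x,u')|\le\Lambda(x)\frac{|x_1(u-u')|}{|x_1|},\qquad
\Lambda(x)\le4\Big(\frac{|x|^2}{16K}\Big)^{K/2}\le4e^{\gamma|x|^2}.
\end{equation}
The next lemma shows that the exponent $\gamma$ is attained, although the model has no biases.

\begin{lemma}\label{lem:build}
Let $A,A'\ge1$, let $w,\alpha,\beta$ be vectors of norm at most $1$, and let $b_0,b_1,\dots$ be real numbers. Let $\xi(u)$ be either $\langle w,u\rangle$ or $\varphi(\langle w,u\rangle)$, and set
$$F(u)=b_0+A'\sum_{j\ge1}\alpha_j\,\varphi\big(A\beta_j\xi(u)+b_j\big).$$
Then $F$ is a uniform limit on $\Ball(0,1)$ of outputs of networks of cost at most $32e\log(AA')+C$. Their depth depends only on $A$, $A'$ and the form of $\xi$, and $d_1=1$ for the second form. The same holds for $F(u)=A\langle w,u\rangle$, with $A'=1$.
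\end{lemma}

\begin{proof}
Say that a layer with values $a(u)$ \emph{carries} $f$ if $f-\langle\theta,a\rangle$ is constant for some $|\theta|\le1$. The input carries $\langle w,u\rangle$. A first layer with one neuron carries $\varphi(\langle w,u\rangle)$ at cost at most $1$.

$\bullet$ Suppose that a layer carries $f$, and let $g>0$. Add a layer of $J$ neurons, each with weights $4g\theta/\sqrt J$. It costs at most $16g^2$ and carries
$$\sqrt J\,\varphi\big(4g\langle\theta,a\rangle/\sqrt J\big)=\text{constant}+gf+O(1/J).$$
Thus $\lfloor2\log A\rfloor+1$ such layers with $g\le\sqrt e$ take us from $f$ to $Af$, with arbitrarily small error. They cost at most $32e\log A+16e$.

$\bullet$ Adding to a hidden layer $J$ neurons with zero incoming weights is free. They have value $1/2$, so they supply a bias $b$ to any neuron of the next layer, or to the output, at cost $4b^2/J$. Biases therefore have arbitrarily small cost.

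$\bullet$ Amplify $\xi$ by $A$. Then add a layer with rows $\beta_j\theta$ and suitable biases, at cost at most $2$. It carries $(F-b_0)/A'$, up to an arbitrarily small error. Amplify by $A'$ and read the output, which adds $32e\log A'+C$ to the cost. For a linear $F$, read the output after the first amplification.
\end{proof}

We shall use the bump $h(s):=(\varphi(s+1)-\varphi(s-1))/(\varphi(1)-\varphi(-1))$. It satisfies $h(0)=1$ and $0<h(s)\le Ce^{-|s|}$.

\subsection{A data set with many symmetric minimizers}

\begin{proposition}\label{prop:circles}
For $\lambda\le\lambda_0$ and $n\ge1$, there are a finite data set and an architecture such that
$$V^\star-\E V_n^\star\ge c\lambda^{6}\min(1,e^{\gamma/\lambda}n^{-1/2}).$$
\end{proposition}

\begin{proof}
Let $M=\lceil\lambda^{-3}\rceil$ and $D=\min(n,\lfloor c_1\lambda^2e^{2\gamma/\lambda}\rfloor)$, where $c_1$ is a small constant fixed below. If $\lambda_0$ is small, then $D\ge1$. Split $\R^{2D}$ into $D$ orthogonal planes, and let $u_{jk}$ be the point of angle $2\pi k/M$ on the unit circle of plane $j$. With probability $1/2$, let $(U,Y)=(0,-1)$. Otherwise let $Y=1$ and let $U$ be uniform among the $u_{jk}$.

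$\bullet$ \emph{Choice of the architecture.} Let $w$ have component $(D^{-1/2},0)$ in each plane, and set
$$F(u)=1-2h\Big(\frac{\sqrt D}{\lambda}\big(\varphi(\langle w,u\rangle)-\tfrac12\big)\Big).$$
Then $F(0)=-1$. Since $|\varphi(t)-1/2|\ge|t|/5$ on $[-1,1]$, we also have $|F(u_{jk})-1|\le Ce^{-|\cos(2\pi k/M)|/(5\lambda)}$. Hence $\E(F(U)-Y)^2\le C\lambda$. Lemma \ref{lem:build} gives an architecture with $d_1=1$ for which
\begin{equation}\label{eq:competitor}
2V^\star\le\lambda\big(32e\log(\sqrt D/\lambda)+C\big)\le1-2\lambda,
\end{equation}
where the last inequality holds once $c_1$ is small enough.

$\bullet$ \emph{Every minimizer breaks the symmetry.} Let $x$ minimize $V$. A constant output gives $V\ge1/2$, so the row vector $x_1$ is nonzero. From $|x|^2\le2V^\star/\lambda$, \eqref{eq:competitor} and \eqref{eq:lip}, we get $\Lambda(x)\le C\sqrt D/\lambda$. By \eqref{eq:lip} again, the Lipschitz constants $L_j$ of $\psi(x,\cdot)$ on the planes satisfy
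$$\sum_jL_j^2\le CD/\lambda^2.$$
Put $p=\psi(x,0)$, $\ell_0=(p-1)^2$ and $\ell_{jk}=(\psi(x,u_{jk})-1)^2$. Let $\bar\ell_j$ be the average of $\ell_{jk}$ over $k$. By \eqref{eq:competitor},
$$(p+1)^2+\frac1D\sum_j\bar\ell_j\le2-4\lambda .$$
It follows that $\ell_0\le12$. Since $(p+1)^2+\ell_0\ge2$, it also follows that the average of $\ell_0-\bar\ell_j$ is at least $4\lambda$. So $\bar\ell_j\le\ell_0-2\lambda$ for at least $\lambda D/6$ indices $j$. By Markov's inequality, at least $\lambda D/12$ of these also satisfy $L_j\le C\lambda^{-3/2}$. We call these indices good.

Each circle has a point orthogonal to $x_1$, where the output equals $p$. For good $j$, the output stays within $\lambda/8$ of $p$ on an arc of length $c\lambda^{5/2}$. This arc contains at least $c\lambda^{5/2}M$ data points, and at each of them $\ell_{jk}\ge\ell_0-\lambda$. Therefore
\begin{equation}\label{eq:vj}
v_j:=\frac1M\sum_k|\ell_{jk}-\bar\ell_j|\ge c\lambda^{7/2}\qquad\text{for good }j.
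\end{equation}

$\bullet$ \emph{The sample selects among the minimizers.} Rotate the component of $x_1$ in each plane by its own multiple of $2\pi/M$. This preserves $|x|$ and $p$, and shifts $(\ell_{jk})_k$ cyclically by an arbitrary amount $s_j$. At the rotated network, $V_n$ equals
$$\bar V_n+\frac1{2n}\sum_jS_j(s_j),\qquad S_j(s):=\sum_{i,k}\mathbf 1_{U_i=u_{jk}}(\ell_{j,k+s}-\bar\ell_j),$$
where $\bar V_n$ does not depend on the shifts and $\E\bar V_n=V^\star$. Since $\sum_sS_j(s)=0$,
$$\min_sS_j(s)\le-\frac1{2M}\sum_s|S_j(s)|.$$
Let $N_j$ be the number of samples on circle $j$. Given $N_j$, the variable $S_j(s)$ is a sum of $N_j$ independent centered variables with first absolute moment $v_j$. Symmetrization, Khintchine's inequality and the Cauchy--Schwarz inequality give $\E|S_j(s)|\ge cv_j\E\sqrt{N_j}$. The variable $N_j$ is binomial with mean $n/(2D)\ge1/2$, so H\"older's inequality gives
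$$\E\sqrt{N_j}\ge(\E N_j)^{3/2}(\E N_j^2)^{-1/2}\ge c\sqrt{n/D}.$$
Choosing the best shift in each plane and using \eqref{eq:vj}, we obtain
$$V^\star-\E V_n^\star\ge\frac cn\cdot\lambda D\cdot\lambda^{7/2}\sqrt{n/D}=c\lambda^{9/2}\sqrt{D/n}.$$
The definition of $D$ concludes the proof.
\end{proof}

\subsection{Fitting the noise}

\begin{proposition}\label{prop:noise}
Let $U$ be uniform on the canonical basis of $\R^{n^3}$, and let $Y$ be an independent uniform sign. For every architecture, $V^\star=1/2$ is attained only at $0$, and $\nabla^2V(0)\succeq\lambda I$. There is an architecture, depending only on $n$, such that with probability at least $1-1/n$,
$$2V_n^\star\le n^{-2}+\lambda(16e\log n+C).$$
\end{proposition}

\begin{proof}
The first claims follow from $\psi(0,\cdot)=0$ and
\begin{equation}\label{eq:noise}
2V(x)=1+\E\psi(x,U)^2+\lambda|x|^2 .
\end{equation}
With probability at least $1-1/n$, the $U_i$ are distinct. Then $w=n^{-1/2}\sum_iY_iU_i$ is a unit vector, and $\sqrt n\langle w,U_i\rangle=Y_i$ for all $i$. Apply Lemma \ref{lem:build} with $A=\sqrt n$ and accuracy $1/n$. The depth does not depend on the sample. There are finitely many possible samples, so padding with unused neurons gives a common architecture.
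\end{proof}

\begin{proposition}\label{prop:line}
Fix $\mu$ such that some coordinate of $U$ has a bounded density. If $\lambda_n\log n\to\tau<\infty$, then $\E(W_n^\star-32e\tau)_+\to0$.
\end{proposition}

\begin{proof}
Let $t$ and $t_i$ denote this coordinate of $u$ and of $U_i$. Let $N=n\log n$ and $F(u)=\sum_jY_jh(N(t-t_j))$. Then
$$|F(U_i)-Y_i|\le\sum_{j\ne i}h(N(t_i-t_j)).$$
Given $t_i$, the terms are independent and their first two moments are $O(1/N)$. Hence $\E(F(U_i)-Y_i)^2\to0$. The function $F$ involves $2n$ sigmoids, so Lemma \ref{lem:build} applies with $A=N\sqrt{2n}$ and $A'=C\sqrt n$. The resulting cost is at most $64e\log n+O(\log\log n)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof1}

\subsection{Tools from empirical processes}

We recall three facts. In the first and the third, $\cA$ is a bounded subset of $\R^n$.
\begin{enumerate}[label=(T\arabic*)]
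\item \emph{Contraction} \cite[Theorem 4.12 and its proof]{lt}. If the $\chi_i$ are $1$-Lipschitz and vanish at $0$, then $\E\sup_{g\in\cA}\sum_i\eps_i\chi_i(g_i)\le\E\sup_{g\in\cA}\sum_i\eps_ig_i$. With absolute values around both sums, this holds with a factor $2$.
\item \emph{Bounded differences} \cite[Sections 2.5 and 6.1]{blm}. Let $X_1,\dots,X_N$ be functions of $(\eps_i)$. Suppose that flipping $\eps_i$ changes $X_j$ by at most $2b_{ij}$, where $\sum_ib_{ij}^2\le\beta^2$. Then $\E\max_jX_j\le\max_j\E X_j+\beta\sqrt{2\log N}$.
\item \emph{Packing} \cite{abch}, \cite[Chapter 12]{ab}. A set $I$ of coordinates is \emph{$t$-shattered} by $\cA$ if there are levels $(y_i)$ such that, for all signs $(s_i)$, some $g\in\cA$ has $s_i(g_i-y_i)\ge t$ for all $i\in I$. Let $0<t\le\rho$ and $d\ge1$. Suppose that $\cA\subset[-\rho,\rho]^n$ is $t$-separated for $|\cdot|_\infty$ and does not $ct$-shatter any set of more than $d$ coordinates. Then $\log\#\cA\le Cd\log^2(4n\rho/t)$.
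\end{enumerate}

\subsection{Networks of bounded cost}

Fix $B\ge1$ and set $T=4e^{\gamma B}$. For $0<t\le T$ and $b\in\R$, the function
$$\varphi_{t,b}(s):=\frac4t\big(\varphi(b+ts)-\varphi(b)\big)$$
is $1$-Lipschitz and vanishes at $0$. Let $\cF_1=\{\langle w,\cdot\rangle:|w|\le1\}$, and let $\cF_{k+1}$ be the convex hull of the functions $\pm\varphi_{t,b}\circ f$ with $f\in\cF_k$. All these functions vanish at $0$ and are bounded by $1$ on $\Ball(0,1)$.

\begin{lemma}\label{lem:hull}
If $x$ has depth $K$ and $|x|^2\le B$, then $\psi(x,\cdot)-\psi(x,0)\in\Lambda(x)\cF_K$.
\end{lemma}

\begin{proof}
Let $a^0(u)=u$, $a^k=\varphi(x_ka^{k-1})$ and $Q_k=\prod_{j\le k}(|x_j|/4)$. We show that $\langle\theta,a^k-a^k(0)\rangle\in Q_k\cF_{k+1}$ whenever $|\theta|\le1$. This is clear for $k=0$. Assume it for $k-1$, and let $w_l$ be the rows of $x_k$. Then $\langle w_l,a^{k-1}\rangle=b_l+t_lf_l$, with $f_l\in\cF_k$ and $t_l=|w_l|Q_{k-1}\le4Q_k\le T$. Omitting the terms with $t_l=0$, we get
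$$\langle\theta,a^k-a^k(0)\rangle=\sum_l\frac{\theta_lt_l}4\,\varphi_{t_l,b_l}\circ f_l,\qquad\sum_l\frac{|\theta_l|t_l}4\le Q_k.$$
The case $k=K-1$ gives the lemma.
\end{proof}

\begin{lemma}\label{lem:rad}
For $u_1,\dots,u_n\in\Ball(0,1)$ and $a\in\R^n$,
$$\E\sup_{|x|^2\le B}\Big|\sum_i\eps_ia_i\big(\psi(x,u_i)-\psi(x,0)\big)\Big|\le CB^{5/2}e^{\gamma B}|a|,$$
where the supremum includes all architectures.
\end{lemma}

\begin{proof}
Assume $|a|=1$. Put $S(f)=\sum_i\eps_ia_if(u_i)$ and $R_k=\E\sup_{\cF_k}S$. Then $R_1\le1$.

For $\chi\in C^2([-1,1])$ with $\chi(0)=0$, let $\|\chi\|=\max(|\chi'(0)|,\sup|\chi''|)$. Let $\delta\le1/4$. Since $|\varphi''(s)|\le\varphi'(s)\le e^{-|s|}$, we have $\|\varphi_{t,b}\|\le\delta$ when $|b|\ge T+\log(4T/\delta)$. Moreover $(t,b)\mapsto\varphi_{t,b}$ is $CT$-Lipschitz for this norm. So the family $\{0,\pm\varphi_{t,b}\}$ contains a $\delta$-net with at most $(T/\delta)^C$ elements. By (T1) and (T2),
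$$\E\max_{\chi\text{ in the net}}\ \sup_{f\in\cF_k}S(\chi\circ f)\le R_k+C\sqrt{\log(T/\delta)}.$$
To control the distance to the net, we use Taylor's formula on $[-1,1]$:
$$\chi(s)=\chi'(0)s+\int_0^1\big[\chi''(r)(s-r)_++\chi''(-r)(-s-r)_+\big]dr.$$
As $\cF_k$ is symmetric, this formula and (T1) give
$$\E\sup_{\|\chi\|\le\delta}\ \sup_{f\in\cF_k}|S(\chi\circ f)|\le\delta R_k+2\delta\int_0^1\E\sup_{f\in\cF_k}|S((f-r)_+)|\,dr\le5\delta R_k.$$
Thus $R_{k+1}\le(1+5\delta)R_k+C\sqrt{\log(T/\delta)}$. Choosing $\delta=(k+1)^{-2}$ at step $k$ yields $R_K\le CK\sqrt{\log(KT)}$.

By Lemma \ref{lem:hull} and \eqref{eq:lip}, the expectation in the statement is at most $4\sum_K(B/(16K))^{K/2}R_K$. Each term with $K\le B$ is at most $CB^{3/2}e^{\gamma B}$, and each term with $K>B$ is at most $C4^{-K}K^{3/2}$.
\end{proof}

\subsection{The quadratic loss}

The arbitrary weights $a_i$ in Lemma \ref{lem:rad} allow us to pass to squares with a loss that does not depend on $n$.

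\begin{lemma}\label{lem:square}
Let $\rho\ge2$, $r\ge\sqrt n$ and $\cA\subset\Ball(0,r)\subset\R^n$. Assume that
\begin{equation}\label{eq:weighted}
\E\sup_{g\in\cA}\Big|\sum_i\eps_ia_ig_i\Big|\le\rho|a|\qquad\text{for all }a\in\R^n.
\end{equation}
Then $\E\sup_{g\in\cA}|\sum_i\eps_ig_i^2|\le Cr\rho\log^2\rho$.
\end{lemma}

\begin{proof}
Taking for $a$ the indicator of a set shows that $\cA\subset[-\rho,\rho]^n$, and that $t$-shattered sets have at most $(\rho/t)^2$ elements.

$\bullet$ \emph{Nets.} Let $t\le\rho$ and $\delta\le1/2$. Call two vectors $(t,\delta)$-close if they differ by more than $t$ in at most $\delta n$ coordinates. Consider $N\ge2$ elements of $\cA$, no two of which are close. As in \cite{dudley}, draw $\lceil3\delta^{-1}\log N\rceil$ coordinates at random. With positive probability, the restrictions to these coordinates are $t$-separated. Then (T3) gives $\log N\le C(\rho/t)^2\log^2(C\rho\log N/(t\delta))$. Solving this inequality and taking a maximal family, we obtain $\cN(t,\delta)\subset\cA$ such that every $g\in\cA$ is $(t,\delta)$-close to one of its elements, and
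$$\log\#\cN(t,\delta)\le C(\rho/t)^2\log^2\big(\rho/(t\delta)\big).$$

$\bullet$ \emph{Scales above $1$.} Let $J=\lceil\log_2\rho\rceil$. For $0\le j<J$, choose $g^j\in\cN(2^j,\rho^{-4})$ close to $g$, and set $g^J=0$. The vector $((g_i^j)^2-(g_i^{j+1})^2)_i$ has norm at most
$$6\cdot2^jr+\rho^2\sqrt{2\rho^{-4}n}\le C2^jr.$$
As $g$ varies, it takes at most $\exp(C4^{-j}\rho^2\log^2\rho)$ values. Applying (T2) and summing over $j$, we get
\begin{equation}\label{eq:coarse}
\E\sup_g\Big|\sum_i\eps_i(g_i^0)^2\Big|\le Cr\rho\log^2\rho.
\end{equation}

$\bullet$ \emph{Exceptional coordinates.} For $k\ge1$, let $\delta_k=\rho^{-4}4^{1-k}$ and choose $p^k\in\cN(k^{-2},\delta_k)$ close to $g$, with $p^1=g^0$. Define $z^1=p^1$ and
$$z_i^{k+1}=\begin{cases}z_i^k&\text{if }|p_i^{k+1}-p_i^k|\le2k^{-2},\\ p_i^{k+1}&\text{otherwise.}\end{cases}$$
Then $|z^k-p^k|_\infty\le2\sum_jj^{-2}<4$, and $z^{k+1}$ differs from $z^k$ in at most $2\delta_kn$ coordinates. Fix $k_0$ with $\delta_{k_0}n<1$, so that $|z^{k_0}-g|_\infty\le5$. Let $\chi(z,s)$ be the square of the projection of $s$ onto $[z-5,z+5]$. Then
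\begin{equation}\label{eq:telescope}
g_i^2-(g_i^0)^2=\big[\chi(z_i^1,g_i)-(z_i^1)^2\big]+\sum_{1\le k<k_0}\big[\chi(z_i^{k+1},g_i)-\chi(z_i^k,g_i)\big].
\end{equation}

We use the following consequence of (T1), \eqref{eq:weighted} and (T2). Consider at most $e^H$ lists of functions $(\chi_i)_{i\le n}$. Suppose that for each list there is a vector $b$ with $|b|\le\beta$ such that $\chi_i$ is $b_i$-Lipschitz and bounded by $b_i$. Then
$$\E\max_{(\chi_i)}\sup_{g\in\cA}\Big|\sum_i\eps_i\chi_i(g_i)\Big|\le C\beta(\rho+\sqrt H).$$
For the first bracket in \eqref{eq:telescope}, take $b_i=C(|z_i^1|+1)$, so that $\beta=Cr$ and $H\le C\rho^2\log^2\rho$. For the $k$th bracket of the sum, take $b_i=C\rho^2$ where $z_i^{k+1}\ne z_i^k$, and $b_i=0$ elsewhere, so that $\beta=C2^{-k}\sqrt n$. This list is determined by $p^1,\dots,p^{k+1}$, whence $H\le Ck^7\rho^2\log^2\rho$. The brackets contribute at most $Cr\rho\log\rho$ in total. Adding \eqref{eq:coarse} concludes the proof.
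\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a) and (b)}

Let $\mu_n$ be the empirical measure. Let $\mathcal G$ consist of the functions $g(u,y)=s(\psi(x,u)-y)$, for any architecture, such that
$$0\le s\le1,\qquad|x|^2\le B,\qquad|\psi(x,0)|\le T+2,\qquad\mu(g^2)\le2.$$
This class is bounded and separable for the uniform norm. Set $\Gamma_n=\sup_{\mathcal G}|(\mu_n-\mu)(g^2)|$. By Lemma \ref{lem:rad}, the restriction of $\mathcal G$ to the sample satisfies \eqref{eq:weighted} with $\rho=CB^{5/2}e^{\gamma B}$. Symmetrization and Lemma \ref{lem:square}, with $r^2=n(2+\Gamma_n)$, give
$$\E\Gamma_n\le\zeta\sqrt{2+\E\Gamma_n},\qquad\zeta:=Cn^{-1/2}\rho\log^2\rho.$$
Hence $\E\Gamma_n\le C(\zeta+\zeta^2)$, and so
\begin{equation}\label{eq:Gamma}
\E\min(1,\Gamma_n)\le CB^5e^{\gamma B}n^{-1/2}.
\end{equation}

Suppose that $|x|^2\le B$ and $\min(V(x),V_n(x))\le1/2$, and let $g=\psi(x,\cdot)-y$. Then $\mu(g^2)\le1$ or $\mu_n(g^2)\le1$. So $|\psi(x,\cdot)|\le2$ at some point of the ball, and $|\psi(x,0)|\le T+2$. If $\mu(g^2)>2$, the multiple of $g$ with second moment $2$ shows that $\Gamma_n\ge1$. Consequently, for such $x$,
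\begin{equation}\label{eq:local}
\Gamma_n<1\quad\Longrightarrow\quad|V(x)-V_n(x)|\le\Gamma_n/2.
\end{equation}
If instead $|x|^2>B$, both $V(x)$ and $V_n(x)$ exceed $\lambda B/2$. Thus, for every network $x$,
$$\big|\min(V(x),\tfrac12)-\min(V_n(x),\tfrac12)\big|\le\tfrac12(1-\lambda B)_++\tfrac12\min(1,\Gamma_n).$$
Truncation at $1/2$ does not change the infima. By \eqref{eq:Gamma}, for every $B\ge1$,
\begin{equation}\label{eq:master}
\Delta_n(\lambda)\le\tfrac12(1-\lambda B)_++CB^5e^{\gamma B}n^{-1/2}.
\end{equation}

Part (a) follows from \eqref{eq:master} with $B=1/\lambda$, from $\Delta_n\le1/2$ and from Proposition \ref{prop:circles}.

For (b), we may assume that $n$ is large. Take $B=16e\log n-192e\log\log n$. The last term of \eqref{eq:master} is at most $C/\log n$, and the first vanishes unless $\lambda\le1/\log n$. This gives the upper bound. The lower bound is nontrivial only when $16e\lambda\log n<1$, and it then follows from Proposition \ref{prop:noise}. \qed

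\subsection{Proof of Theorem \ref{thm:main}(c)}

We use the law and the architecture of Proposition \ref{prop:noise}. Note that $|X_n^\star|^2\le1/\lambda_n=O(\log n)$.

If $\tau>1/(16e)$, take $B=1/\lambda_n$. Then \eqref{eq:noise} and \eqref{eq:local} give $\lambda_n|X_n^\star|^2\le\min(1,\Gamma_n)$. By \eqref{eq:Gamma}, $\E|X_n^\star|^2\le n^{\gamma/\tau-1/2+o(1)}\to0$.

If $\tau<1/(16e)$, Proposition \ref{prop:noise} shows that, with probability tending to one,
$$|X_n^\star|^2\le16e\log n+O(1)\qquad\text{and}\qquad2V_n^\star\le16e\tau+o(1).$$
Take $B=\kappa\log n$ with $0<\kappa<16e$. If $|X_n^\star|^2\le B$, then $2V_n^\star\ge1-\min(1,\Gamma_n)$ by \eqref{eq:noise} and \eqref{eq:local}. Since $16e\tau<1$, this has vanishing probability by \eqref{eq:Gamma}. So $|X_n^\star|^2/\log n\to16e$ in probability, and in $L^1$ by boundedness. \qed

\section{Proof of Theorem \ref{thm:fixed}}\label{sec:proof2}

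Let $\bar\psi$ be the projection of $\psi$ onto $[-1,1]$. For $\eta\in(0,1)$, consider the logarithm of the covering number of
$$\{(\bar\psi(x,u_i))_{i\le n}:|x|^2\le B,\text{ any architecture}\}$$
at radius $\eta$ for $|\cdot|_\infty$. We denote by $H_m(B,n,\eta)$ its supremum over $u_1,\dots,u_n\in\Ball(0,1)\subset\R^m$.

\subsection{Dimension one}

\begin{lemma}\label{lem:dc}
For $B\ge1$, we have $H_1(B,n,\eta)\le C\eta^{-1/2}e^{\gamma B/2}$.
\end{lemma}

\begin{proof}
We claim that every $f\in\cF_k$ can be written $f_1-f_2$, where $f_1$ and $f_2$ are convex, $1$-Lipschitz and vanish at $0$. This holds for $k=1$, and it is preserved by changes of sign and by convex combinations. For $0<r<1$, the set $\{\varphi_{t,b}'\ge r\}$ is a bounded interval $[\alpha_r,\beta_r]$. If $\pi_r$ is the projection onto this interval, then
$$\varphi_{t,b}(s)=\int_0^1(\pi_r(s)-\pi_r(0))\,dr,\qquad
\pi_r(f_1-f_2)=\max(f_1,f_2+\alpha_r)-\max(f_1,f_2+\beta_r)+\beta_r .$$
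Both maxima are convex and $1$-Lipschitz. Subtracting their values at $0$ and integrating in $r$ proves the claim.

The convex $1$-Lipschitz functions on $[-1,1]$ that vanish at $0$ have entropy at most $C\delta^{-1/2}$ at radius $\delta$ for the uniform norm \cite{bronshtein}. We use this with $\delta=\eta/(4T)$, together with Lemma \ref{lem:hull}. It remains to discretize $\psi(x,0)$ in $[-T-1,T+1]$, which adds at most $C\log(T/\eta)$. If $\psi(x,0)$ lies outside this interval, $\bar\psi$ is identically $1$ or $-1$.
\end{proof}

\subsection{Volume growth in fixed dimension}

So far, $r$ in \eqref{eq:gamma} has been the depth. We now take it to be the number of directions that the network expands.

\begin{lemma}\label{lem:volume}
For $B\ge C$ and $\eta\ge2e^{-B}$,
$$H_m(B,n,\eta)\le\eta^{-1}\log(n+1)\exp\big(\gamma B+Cm\sqrt B\log B\big).$$
\end{lemma}

\begin{proof}
Let $|x|^2\le B$. If $K>B$, then $\psi(x,\cdot)$ is within $e^{-B}$ of a constant by \eqref{eq:lip}, and such networks are covered by $C/\eta$ balls. Assume $K\le B$ and let $\ell=\lceil\sqrt B\rceil$. Write $\psi(x,\cdot)=\Phi_S\circ\dots\circ\Phi_1$ with $S\le\ell$. Each block $\Phi_s$ with $s<S$ consists of exactly $\ell$ hidden layers, and $\Phi_S$ has at most $\ell$ layers, including the output. Set
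$$G=B^{\ell/2},\qquad\varrho=1/(4G^2),\qquad J=\lceil B^2\rceil .$$
Any product of norms $|x_k|$ within a block is at most $G$, so each block is $G$-Lipschitz.

$\bullet$ \emph{Local expansion.} The sigmoid is holomorphic and $1$-Lipschitz on the strip $|\operatorname{Im}z|\le1$. For a real point $p$, induction on the layers shows that $\Phi_s$ is holomorphic on the complex ball $|z-p|\le1/G$, and that $|\Phi_s(z)-\Phi_s(p)|\le1$ there. By Cauchy's estimate along complex lines, its Taylor term of degree $j$ has norm at most $(G|z-p|)^j$. Let $P_{s,p}$ be its Taylor polynomial of degree $J$ at $p$. For $z\in\Ball(p,\varrho)$ we obtain
\begin{equation}\label{eq:taylor}
|\Phi_s(z)-P_{s,p}(z)|\le2^{-J},\qquad|P_{s,p}(z)-\Phi_s(p)-D\Phi_s(p)(z-p)|\le2(G\varrho)^2=\varrho/2.
\end{equation}

$\bullet$ \emph{The image of a ball.} Let $s<S$, and let $\omega_1,\dots,\omega_r$ be the singular values of $D\Phi_s(p)$ that exceed $1/4$. The ellipsoid $D\Phi_s(p)\Ball(0,1)$ lies within distance $1/4$ of its section $E$ along the corresponding $r$ axes. If $r=0$, one ball of radius $1/2$ covers it. Otherwise, in the span of $E$ we have $E+\Ball(0,1/8)\subset\frac32E$. Comparing volumes gives a $1/4$-net of $E$, hence a $1/2$-net of the ellipsoid, with at most $\prod_{i\le r}12\omega_i$ points.

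The Jacobian $D\Phi_s(p)$ is a product of $\ell$ matrices of Frobenius norms at most $|x_k|/4$. The product of the $r$ largest singular values is submultiplicative, being the operator norm of the $r$th exterior power. The arithmetic-geometric mean inequality and \eqref{eq:gamma} then give, with $k$ ranging over the block,
$$\prod_{i\le r}12\omega_i\le\prod_k\Big(\frac{12^{2/\ell}|x_k|^2}{16r}\Big)^{r/2}\le\exp\Big(12^{2/\ell}\gamma\sum_k|x_k|^2\Big)=:N_s.$$
By \eqref{eq:taylor}, the set $P_{s,p}(\Ball(p,\varrho))$ is covered by at most $N_s$ balls of radius $\varrho$. We call their centers the successors of $p$.

$\bullet$ \emph{Piecewise polynomial approximation.} Consider the chains $(p_1,\dots,p_S)$ in which $p_1$ belongs to a minimal $\varrho$-net of $\Ball(0,1)$ and $p_{s+1}$ is a successor of $p_s$. Their number is at most
$$(3/\varrho)^m\exp(12^{2/\ell}\gamma B)\le\exp(\gamma B+Cm\sqrt B\log B).$$
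For each chain, define polynomial maps by $z_0(u)=u$ and $z_s=P_{s,p_s}\circ z_{s-1}$, and define the cell
$$\{u:\ |z_{s-1}(u)-p_s|^2\le\varrho^2\text{ for }1\le s\le S\}.$$
By construction, the cells cover $\Ball(0,1)$. On each cell, \eqref{eq:taylor} gives $|\psi(x,u)-z_S(u)|\le SG^S2^{-J}\le e^{-B}$.

$\bullet$ \emph{Counting.} The polynomials that define a cell, and $z_S$, have degree at most $2J^S$ in $m$ variables. They lie in a space of dimension $d\le\exp(Cm\sqrt B\log B)$ that can be chosen independently of $x$. As $P$ ranges over this space, the sets $\{P\le0\}$ have at most $(n+1)^d$ traces on $n$ given points \cite[Chapter 3]{ab}. For each chain, record the traces of its $S$ inequalities and of the sets $\{z_S\le j\eta/2\}$, for integers $|j|\le2/\eta+1$. This record determines every $\bar\psi(x,u_i)$ to within $\eta/2+e^{-B}\le\eta$. Each chain contributes at most $(S+C/\eta)d\log(n+1)$ to the logarithm of the number of records, which proves the lemma.
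\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}(a) and (b)}

Finite sums $\sum_j\alpha_j\varphi(\langle w_j,u\rangle+b_j)$ are dense among continuous functions on the ball \cite{cybenko}, hence in $L^2$ of the law of $U$. Each such sum is a uniform limit of outputs of networks of depth three. Indeed, a first layer made of a constant neuron and of $\varphi(\delta u)$ provides all affine functions in the limit $\delta\to0$. So there are fixed networks whose mean squared error is arbitrarily close to $\sigma^2$. Since $\lambda_n\to0$, this and the law of large numbers give
\begin{equation}\label{eq:bayes}
W^\star\to\sigma^2/2,\qquad\E(W_n^\star-\sigma^2/2)_+\to0.
\end{equation}

Let $B=\kappa\log n$ with $0<\kappa<\kappa_m$. By Lemmas \ref{lem:dc} and \ref{lem:volume}, $H_m(B,n,\eta)=o(n)$ for every fixed $\eta$. Set
$$\bar\Gamma_n=\sup_{|x|^2\le B}\big|(\mu_n-\mu)\big((\bar\psi(x,\cdot)-y)^2\big)\big|.$$
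Symmetrization and (T2) give $\E\bar\Gamma_n\le C\eta+C\sqrt{(1+H_m(B,n,\eta))/n}$, so $\E\bar\Gamma_n\to0$. Replacing $\psi$ by $\bar\psi$ does not increase the loss, and no function of $U$ has mean squared error below $\sigma^2$. Distinguishing the cases $|x|^2\le B$ and $|x|^2>B$, we obtain
$$2W_n^\star\ge\min(\sigma^2-\bar\Gamma_n,\ \kappa\lambda_n\log n).$$
Together with \eqref{eq:bayes}, this proves (a) on letting $\kappa\uparrow\kappa_m$. Part (b) follows from \eqref{eq:bayes} and Proposition \ref{prop:line}. \qed

\end{document}
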